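# Empirical Risk Minimization under Interval Censorship: Optimal Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares prediction of a duration $Y$ from a vector $X$ of dimension $d$, when the training labels are interval censored by inspections whose law is unknown and depends on $X$. For right censored labels, Ausset, Clémençon and Portier (2019) bounded the excess risk by $n^{-1/2}+n^{-2/(d+2)}$, up to a logarithm, and indicated that their results carry over to interval censorship. We prove that this rate does carry over, by a different method, and that its exponent then cannot be improved. If the conditional survival function of the inspection time is $s$-Hölder in $x$ and $d\neq s$, the minimax excess risk for VC type classes is of exact order $n^{-1/2}+n^{-s/(s+d)}$. It is attained by least squares on synthetic labels, computed by a multiscale iteration. For $d>s$, assuming in addition that the survival function of $Y$ is $s$-Hölder improves the rate by a factor $\exp(-\Theta(\sqrt{\log n}))$ and no more. The lower bounds already hold for choosing between two constants, or for estimating $\mathbb E[Y]$.

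## 1. Introduction

In distribution-free regression, one looks in a class $\mathcal F$ for a function with small risk
$$R(f)=\mathbb E\big[(Y-f(X))^2\big].$$
For bounded variables and a VC type class, empirical risk minimization from $n$ complete observations has excess risk $O(n^{-1/2})$ in every dimension. Durations, however, are often censored.

Ausset, Clémençon and Portier (2019) treated right censorship that depends on $X$. They weight the observed losses with a kernel Kaplan-Meier estimator of bandwidth $h$. When the subsurvival functions of the recorded time have Hölder smoothness $2$ in $x$, their bound is of order
$$n^{-1/2}+\frac{|\log h|}{nh^d}+h^2,\qquad\text{at best}\qquad n^{-1/2}+\Big(\frac{\log n}{n}\Big)^{2/(d+2)}.\tag{1}$$
They give no lower bound. Their introduction lists interval censorship among the settings to which the results extend directly.

This article determines how far that extension can go. We focus on *current status* data, where each unit is inspected at one time $C$ and one learns only whether $Y\le C$. The case of several inspections follows from it.

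Inverse weighting now requires the *density* of $C$, while the smoothness assumption controls only its integrals. Informally, inverting a histogram with time step $\ell$ and bandwidth $h$ gives a bias bound $\ell+h^2/\ell$ and requires $n\ell h^d\gtrsim1$. This yields only $n^{-1/(d+1)}$. We recover the exponent in (1) by an iteration that uses one bandwidth for each pair of time scales. We then show that no learning rule has a better exponent.

Section 2 describes the framework and earlier work. Section 3 gives the learning rules and their guarantees, and Section 4 the lower bounds. Section 5 concludes. Proofs are in the Appendix.

## 2. Background - Preliminaries

Let $\mathcal H_{s,L}$ be the set of functions on $[0,1]^d$ whose derivatives of order less than $s$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. We fix $s>0$ and $L\ge2$.

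The generic constant $M$, and the constants implicit in $\lesssim$ and $\asymp$, depend only on $s,d,L$ and on the constants in the two assumptions below. The sample size $n$ is taken large enough throughout.

### 2.1 The Statistical Framework

Let $X\in[0,1]^d$ and $Y,C\in[0,1]$. A duration that can exceed the inspection window is replaced by $\min\{Y,1\}$. The data are $n$ independent copies $(X_a,C_a,\delta_a)$ of $(X,C,\delta)$, where $\delta=\mathbb I\{Y\le C\}$.

**Assumption 1.** The variables $Y$ and $C$ are independent given $X$. The pair $(C,X)$ has a density $p(t,x)$ with $b\le p\le B$, for fixed constants $0<b<1<B$.

**Assumption 2.** The class $\mathcal F$ is separable and consists of $[0,1]$-valued functions. For every probability measure $\mathbb Q$ and $\varepsilon\in(0,1)$, it is covered by at most $(A/\varepsilon)^v$ balls of radius $\varepsilon$ in $L_2(\mathbb Q)$.

Let $g$ be the density of $X$, and set
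$$S(t,x)=\mathbb P\{Y>t\mid X=x\},\qquad q=Sp,\qquad \langle u,w\rangle(x)=\int_0^1u(t,x)w(t,x)\,dt.$$
Then $q$ is the subdensity of $(C,X)$ on $\{\delta=0\}$, and the regression function is $f^\star=\langle S,1\rangle$.

**Smoothness.** We consider three sets of laws satisfying Assumption 1. Each condition is required for every $u\in[0,1]$.

- $\mathcal C_s$: the function $x\mapsto\int_u^1p(t,x)\,dt$ belongs to $\mathcal H_{s,L}$.
- $\mathcal O_s$: the function $x\mapsto\int_u^1q(t,x)\,dt$ belongs to $\mathcal H_{s,L}$.
- $\mathcal Y_s$: the function $x\mapsto S(u,x)$ belongs to $\mathcal H_{s,L}$.

No smoothness in time is assumed. The smoothness hypothesis of Ausset et al. (2019, Assumption 2), written for the recorded time $C$, defines $\mathcal C_2\cap\mathcal O_2$.

The minimax excess risk over a model $\mathcal P$ is
$$\mathfrak R_n(\mathcal P,\mathcal F)=\inf_{\hat f}\sup_{P\in\mathcal P}\Big\{\mathbb E[R(\hat f)]-\inf_{f\in\mathcal F}R(f)\Big\},$$
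where $\hat f$ ranges over all rules, possibly randomized, with values in $\mathcal F$.

**Related work.** Without covariates, smooth functionals such as the mean can be estimated at rate $n^{-1/2}$ from interval censored data (Huang and Wellner, 1995; Geskus and Groeneboom, 1999). With covariates, inverse density weighting and its refinements are studied by van der Laan and Robins (1998) and Lewbel, McFadden and Linton (2011). These works give sufficient conditions for the parametric rate. Bian, Yi and He (2026) and Wu and Zhou (2026) analyse boosting and neural network estimators of nonparametric targets. To our knowledge, the minimax rate under an unknown inspection law was not known in any of the models above.

The closest lower bounds concern missing responses. There, the parametric rate requires the smoothness orders of the regression and the propensity score to sum to at least $d/2$ (Robins et al., 2009). Ying (2023) explains why uniform bounds on the nuisance functions do not readily give such product bounds in continuous time.

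Our proofs borrow several ideas.

- Synthetic labels go back to Koul, Susarla and Van Ryzin (1981).
- Higher order corrections at unequal resolutions come from Robins et al. (2008), and undersmoothing on separate subsamples from Newey and Robins (2018).
- Our iterations are statistical versions of the cascadic multigrid method (Bornemann and Deuflhard, 1996). The second is a sieve stochastic gradient method, as in Zhang and Simon (2022).
- The first lower bound adapts the random sign mixtures of Robins et al. (2009).
- The second uses moment matching (Lepski, Nemirovski and Spokoiny, 1999), which Zeng et al. (2024) applied to treatment effects with discrete covariates.

### 2.2 Preliminary Results

Both learning rules have the same form. Reserve a subsample $\mathcal D_0$ of size $n_0=\lfloor n/3\rfloor$. From the other observations build a function $\Upsilon$, which will not depend on $\mathcal F$, and put $\hat Y_a=\Upsilon(X_a,C_a,\delta_a)$. Let $\hat f$ minimize over $\mathcal F$, to within $1/n$,
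$$\frac1{n_0}\sum_{a\in\mathcal D_0}\big(\hat Y_a-f(X_a)\big)^2.\tag{2}$$

**Proposition 1.** *Let $\hat m(x)=\mathbb E[\hat Y_a\mid X_a=x,\Upsilon]$ for $a\in\mathcal D_0$. Then*
$$\mathbb E[R(\hat f)]-\inf_{\mathcal F}R\;\lesssim\;\Big(\frac{1+\mathbb E[\hat Y_a^2]}{n}\Big)^{1/2}+\mathbb E\sup_{f\in\mathcal F}\Big|\int f\,(\hat m-f^\star)\,g\Big|.$$

**Time scales.** Put $\rho=1-b/B$. Choose an integer $T$ with $\rho^T\le1/4$, and set
$$z=2^{1/T},\qquad \ell_j=2^{-\lfloor j/T\rfloor}.$$
Thus $\rho\le z^{-2}$ and $z^{-j}\le\ell_j\le2z^{-j}$. Let $I_j(t)$ be the dyadic interval of length $\ell_j$ containing $t$. Let $\Pi_j$ average a function of time over these intervals. Since $S$ is monotone in $t$, for every $x$,
$$\int_0^1|\Pi_jS-S|\,dt\le\ell_j.\tag{3}$$

**Kernels.** For $h\le1$, divide $[0,1]^d$ into cubes of side $1/\lceil1/h\rceil$. Let $K_h(x,x')$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $s$. It is symmetric and vanishes unless $x$ and $x'$ lie in the same cube. By scaling and Taylor's formula,
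$$|K_h|\lesssim h^{-d},\qquad \sup_x\Big|\int K_h(x,x')F(x')\,dx'-F(x)\Big|\lesssim h^s\quad\text{for }F\in\mathcal H_{s,2L}.\tag{4}$$

## 3. Generalization Bounds for Multiscale Risk Minimizers

Write $r=d/s$ and $\epsilon_n=\max\{n^{-1/2},n^{-s/(s+d)}\}$.

**Smooth inspection law.** The idea is to solve $pS=q$ by successive corrections on finer and finer time grids. By monotonicity, the $i$-th correction has size $z^{-i}$. At a later step $j$, it can therefore be multiplied by a version of $p$ that is accurate only to within $z^{i-j}$. This determines a bandwidth for each pair $(i,j)$. Because $q$ may be arbitrarily rough in $x$, we run the transposed iteration, which produces weights.

Suppose $d\ne s$. The case $d=s$ is treated in Appendix C. Let $c_0,c_1\in(0,1)$ be small constants, and let $J$ be the largest integer with $z^{J\max\{2,1+r\}}\le c_1n$. Then $z^{-J}\asymp\epsilon_n$. For $0\le i\le j\le J$, define
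$$\mu=\tfrac14\min\{|r-1|,1\},\qquad \pi_{ij}=z^{\mu\min\{i,\,j-i\}},\qquad h_{ij}=(c_0z^{i-2j})^{1/s}\,\pi_{ij}^{-1/d}.$$

Outside $\mathcal D_0$, take disjoint subsamples $\mathcal D_*$ of size $n_0$ and $\mathcal D_1,\dots,\mathcal D_J$ of sizes $n_j\asymp n/\pi_{jJ}$. This is possible because $\sum_j\pi_{jJ}^{-1}\le2/(1-z^{-\mu})$. For $i=J,J-1,\dots,0$, set
$$\hat W_i=\frac1B\Big(1-\sum_{j>i}\hat U_{ij}\Big),\qquad
\hat U_{ij}(t,x)=\frac1{n_j\ell_i}\sum_{a\in\mathcal D_j}\mathbb I\{C_a\in I_i(t)\}\,K_{h_{ij}}(x,X_a)\,\hat W_j(C_a,x).\tag{5}$$
Note that $\hat W_j$ depends only on $\mathcal D_{j+1},\dots,\mathcal D_J$. The synthetic labels are
$$\hat Y_a=(1-\delta_a)\,\hat g(X_a)\,\hat W(C_a,X_a),\qquad \hat W=\sum_{i=0}^J\hat W_i,\qquad \hat g(x)=\frac1{n_0}\sum_{a\in\mathcal D_*}K_{n^{-1/d}}(x,X_a).\tag{6}$$

**Linearization.** To analyse these labels, introduce
$$p_{ij}(t,x)=\int K_{h_{ij}}(x,x')p(t,x')\,dx',\qquad N_{ij}=\hat U_{ij}-\Pi_i(p_{ij}\hat W_j).$$
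Given $\hat W_j$, the term $N_{ij}$ is a centred i.i.d. average over $\mathcal D_j$. Define also the deterministic quantities
$$\xi_j=\frac1B\,\Pi_j\Big(q-\sum_{i<j}p_{ij}\xi_i\Big),\qquad S_j=\sum_{i\le j}\xi_i,\qquad \omega_j^2=z^{(r-1)(J-j)}\pi_{jJ}.\tag{7}$$

**Proposition 2 (Decomposition).** *The constants $c_0$ and $c_1$ can be chosen so that the following holds for every law in $\mathcal C_s$.*

*(i) We have $\langle\hat W,q\rangle=\langle S_J,1\rangle-\sum_{i<j}\langle\xi_i,N_{ij}\rangle$.*

*(ii) For all $j$ and $x$, $\int_0^1|S_j-S|\,dt\lesssim z^{-j}$ and $\int_0^1\xi_j^2\,dt\lesssim z^{-j}$.*

*(iii) For all $j$, $t$ and $x$, $\mathbb E[\hat W_j(t,x)^2]\le4\omega_j^2$.*

These properties give the first learning bound. It requires no regularity of the law of $Y$ given $X$.

**Theorem 3.** *Under Assumptions 1 and 2, the minimizer of (2) with labels (6) satisfies, uniformly over $\mathcal C_s$,*
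$$\mathbb E[R(\hat f)]-\inf_{\mathcal F}R\lesssim n^{-1/2}+n^{-s/(s+d)}\qquad\text{if }d\ne s.$$
*For $d=s$, a modified tuning gives the bound $n^{-1/2}(\log n)^{3/2}$.*

**Smooth duration law.** When $S$ is smooth in $x$, the iteration can be run forwards. Let $h_j=2^{-\lfloor j/(sT)\rfloor}$, and now take subsamples of sizes $n_j\asymp nz^{-(J-j)/2}$. Starting from $\hat S_0=0$, define for $j=1,\dots,J$
$$\hat S_j(t,x)=\hat S_{j-1}(t,x)+\frac1{Bn_j\ell_j}\sum_{a\in\mathcal D_j}\mathbb I\{C_a\in I_j(t)\}\,K_{h_j}(x,X_a)\big(1-\delta_a-\hat S_{j-1}(C_a,X_a)\big).\tag{8}$$
Use the labels $\hat Y_a=\langle\hat S_J,1\rangle(X_a)$.

**Theorem 4.** *Under Assumptions 1 and 2, there are a constant $c>0$ and a choice of $J$ such that, uniformly over $\mathcal Y_s$,*
$$\mathbb E[R(\hat f)]-\inf_{\mathcal F}R\lesssim\begin{cases}n^{-1/2},&d\le s,\\ n^{-s/(s+d)}\,e^{-c\sqrt{\log n}},&d>s.\end{cases}$$

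The gain for $d>s$ comes from running about $\sqrt{\log n}$ further steps after the grid has more cells than there are observations.

## 4. Lower Bounds

Let $\mathcal F_0$ consist of the two constant functions $0$ and $1$.

**Theorem 5.** *(i) If $d\ge s$, then*
$$\mathfrak R_n(\mathcal C_s,\mathcal F_0)\gtrsim n^{-s/(s+d)}.$$

*(ii) For all $d$ and $s$,*
$$\mathfrak R_n(\mathcal C_s\cap\mathcal O_s\cap\mathcal Y_s,\mathcal F_0)\gtrsim n^{-1/2}+n^{-s/(s+d)}\,e^{-M\sqrt{\log n}}.$$

*Both bounds remain valid when $X$ is known to be uniform. They also hold for the minimax absolute error in estimating $\mathbb E[Y]$.*

In (i), the inspection density oscillates in time with period $\ell$. Changing the amplitude of this oscillation by $\ell$ changes the survival function of $C$ by only $\ell^2$. Yet such a change can conceal a shift of order $\ell$ in $\mathbb E[Y]$. In (ii), the density varies by a constant amount on boxes that each receive too few observations to reveal the shift.

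**Corollary 6.** *For $d>s$, the minimax rates are as follows. Upper bounds hold for every class satisfying Assumption 2, and lower bounds for $\mathcal F_0$.*

| Model | Minimax excess risk |
|---|---|
| $\mathcal C_s$ | of order $n^{-s/(s+d)}$ |
| $\mathcal Y_s$ or $\mathcal Y_s\cap\mathcal C_s$ | $n^{-s/(s+d)}e^{-\Theta(\sqrt{\log n})}$ |
| $\mathcal C_s\cap\mathcal O_s$ | between the two rates above |

*For $d<s$, the rate is $n^{-1/2}$ in all these models. Moreover, for $\alpha,\beta>0$ and $\gamma=\max\{\alpha,\beta\}$,*
$$\mathfrak R_n(\mathcal Y_\alpha\cap\mathcal C_\beta,\mathcal F_0)=n^{-\min\{1/2,\;\gamma/(\gamma+d)\}+o(1)}.$$

Taking $s=2$, the exponent in (1) is the minimax exponent for interval censorship under the smoothness hypothesis of Ausset et al. In particular, the uncensored rate is out of reach for every $d\ge3$. The last formula shows that only the larger of the two smoothness orders affects the exponent, whereas their sum matters for missing responses.

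**Several inspections.** Suppose each unit is inspected a fixed number $m$ of times, independently of $Y$ given $X$. Impose the assumptions on one inspection chosen at random. The upper bounds follow by keeping only that inspection.

The lower bounds also persist, even for equally spaced visits. Given one of the laws in Appendix E, draw $Z$ uniformly from $\{0,\dots,m-1\}$. Consider the duration $Y'=(Z+Y)/m$ and the visits $(i+C)/m$ for $0\le i<m$. The resulting observation is a function of $(X,C,\delta,Z)$. A random visit has joint density $p(mt-\lfloor mt\rfloor,x)$ with $X$, so the bounds on $p$ and the smoothness conditions are preserved. Finally, $\mathbb E[Y']-\frac12=(\mathbb E[Y]-\frac12)/m$, so only a factor $m$ is lost.

## 5. Conclusion

The rate obtained by Ausset et al. under right censorship extends to interval censorship, where its exponent is optimal. If only the inspection law is smooth and $d\ne s$, the rate without its logarithm is optimal up to constants. Our lower bounds concern interval censorship and do not assert that (1) is optimal for right censored data.

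Two gaps remain: the logarithmic factor at $d=s$, and the exact subpolynomial factor over $\mathcal C_s\cap\mathcal O_s$. The rules also use the constants of the model. We have not studied their data-driven tuning or their numerical performance.

## Appendix A. Auxiliary Lemma and Proof of Proposition 1

Write $\|\nu\|$ for the total variation of a signed measure $\nu$, and $\nu(f)=\int f\,d\nu$.

**Lemma 7.** *Let $\nu_1,\dots,\nu_N$ be independent random signed measures on $[0,1]^d$. Under Assumption 2,*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_a\big(\nu_a(f)-\mathbb E\nu_a(f)\big)\Big|\lesssim\Big(\sum_a\mathbb E\|\nu_a\|^2\Big)^{1/2}.$$

*Proof.* Symmetrize with random signs and condition on the measures. Put $\sigma^2=\sum_a\|\nu_a\|^2$, which we may assume positive. Then $\mathbb Q=\sigma^{-2}\sum_a\|\nu_a\|\,|\nu_a|$ is a probability measure. By Cauchy-Schwarz,
$$\sum_a\nu_a(f-f')^2\le\sigma^2\|f-f'\|^2_{L_2(\mathbb Q)}.$$
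The symmetrized process is thus sub-Gaussian for the metric $\sigma\|\cdot\|_{L_2(\mathbb Q)}$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) bounds its expected supremum by a multiple of $\sigma\big(1+\int_0^1\sqrt{v\log(A/\varepsilon)}\,d\varepsilon\big)$. Jensen's inequality concludes. ∎

*Proof of Proposition 1.* We have $R(f)=\mathbb E[Y^2]+\int f^2g-2\int ff^\star g$. Up to a term free of $f$, the criterion (2) minus $R(f)$ equals
$$\Big(\frac1{n_0}\sum_af(X_a)^2-\int f^2g\Big)-2\Big(\frac1{n_0}\sum_a\hat Y_af(X_a)-\int f\hat mg\Big)-2\int f(\hat m-f^\star)g.$$
The excess risk is at most $1/n$ plus twice the supremum of the absolute value of this expression. Apply Lemma 7 to the first two terms, conditionally on $\Upsilon$. The class $\{f^2\}$ satisfies Assumption 2 with $2A$ in place of $A$. ∎

## Appendix B. Proof of Proposition 2

In this appendix, the constants $M$ do not depend on $c_0$ or $c_1$. For any interval $I$, the function $x\mapsto\int_Ip\,dt$ belongs to $\mathcal H_{s,2L}$. Hence (4) gives
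$$|\Pi_j(p_{ij}-p)|\le Mh_{ij}^s/\ell_j\le Mc_0\,z^{i-j}\pi_{ij}^{-1/r}.\tag{9}$$
The functions $\xi_i$ and $\hat W_i$ are constant in time on each interval $I_i(t)$.

*Proof of (i).* Definitions (5) and (7) read
$$B\hat W_i+\sum_{j>i}\Pi_i(p_{ij}\hat W_j)=1-\sum_{j>i}N_{ij},\qquad B\xi_j+\sum_{i<j}\Pi_j(p_{ij}\xi_i)=\Pi_jq.$$
Pair the first identity with $\xi_i$ and sum over $i$. Pair the second with $\hat W_j$ and sum over $j$. Both left-hand sides become
$$B\sum_i\langle\xi_i,\hat W_i\rangle+\sum_{i<j}\langle\xi_i,p_{ij}\hat W_j\rangle.$$
Equating the right-hand sides proves (i).

*Proof of (ii).* Fix $x$, take all norms in the time variable, and put $S_{-1}=0$. By (7),
$$S_j-S=\Pi_j\big[(1-p/B)(S_{j-1}-S)\big]+(\Pi_jS-S)+e_j,\qquad e_j=\frac1B\sum_{i<j}\xi_i\,\Pi_j(p-p_{ij}).$$
Let $D=4/(1-z^{-1})$. We show by induction that $\|S_j-S\|_1\le Dz^{-j}$ and $\|S_j-S\|_\infty\le D$. Both bounds hold for $j=-1$.

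If they hold below $j$, then $\|\xi_i\|_1\le3Dz^{-i}$ and $\|\xi_i\|_\infty\le2D$ for $i<j$. Since $\sum_{i<j}\pi_{ij}^{-1/r}\le M$, inequality (9) yields
$$\|e_j\|_1\le Mc_0Dz^{-j},\qquad\|e_j\|_\infty\le Mc_0D.$$
Now use (3) and $0\le1-p/B\le z^{-2}$. Both $z^j\|S_j-S\|_1$ and $\|S_j-S\|_\infty$ are at most $D/z+2+Mc_0D$. This is at most $D$ when $Mc_0\le(1-z^{-1})/2$, which closes the induction. Finally, $\|\xi_j\|_2^2\le\|\xi_j\|_1\|\xi_j\|_\infty\lesssim z^{-j}$.

*Proof of (iii).* For a random function $w$, let $\|w\|_*^2=\sup_{t,x}\mathbb E[w(t,x)^2]$. Each $\Pi_i$ is a contraction for this norm. Set
$$\Delta_i=\Pi_i\Big(1-p\sum_{j>i}\hat W_j\Big),\qquad \mathcal E_i=\sum_{j>i}\Big\{\Pi_i\big[\hat W_j\,\Pi_j(p-p_{ij})\big]-N_{ij}\Big\}.$$
Then $\Delta_J=1$, and
$$B\hat W_i=\Delta_i+\mathcal E_i,\qquad \Delta_{i-1}=\Pi_{i-1}\big[(1-p/B)\Delta_i-(p/B)\mathcal E_i\big].\tag{10}$$
Also $\omega_J=1$ and $\omega_{i+1}/\omega_i\le z^{(1-r+\mu)/2}\le z^{3/4}$.

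We argue by downward induction on $i$. Assume that $\|\Delta_i\|_*\le\omega_i$ and that $\|\hat W_j\|_*\le2\omega_j$ for all $j>i$. This holds for $i=J$. Since $\mathcal D_j$ is independent of $\hat W_j$,
$$\mathbb E[N_{ij}(t,x)^2]\le\frac{B}{n_j\ell_i^2}\int_{I_i(t)}\mathbb E[\hat W_j(u,x)^2]\,du\int K_{h_{ij}}(x,x')^2dx'\le\frac{M\omega_j^2}{n_j\ell_ih_{ij}^d}.$$
Substitute the definitions and use $\pi_{ij}\le\pi_{iJ}$ together with
$$i+(2j-i)r+(r-1)(J-j)=(1+r)j+(r-1)(J-i).$$
Since $\pi_{jJ}^2\le z^{(J-j)/2}$ and $z^{(1+r)J}\le c_1n$, we obtain
$$\|N_{ij}\|_*^2\le Mc_0^{-r}\,\frac{z^{(1+r)j}\pi_{jJ}^2}{n}\,\omega_i^2\le Mc_0^{-r}c_1\,z^{-(J-j)/2}\,\omega_i^2.\tag{11}$$
By (9), the other part of the $j$-th term of $\mathcal E_i$ has norm at most $Mc_0z^{i-j}\omega_j\le Mc_0z^{-(j-i)/4}\omega_i$. Summing over $j$,
$$\|\mathcal E_i\|_*\le\varepsilon\,\omega_i,\qquad\varepsilon=M\big(c_0+(c_1c_0^{-r})^{1/2}\big).$$
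Choose $c_0$, and then $c_1$, so that $\varepsilon\le z^{-1}-z^{-2}$. Then (10) gives $\|\hat W_i\|_*\le2\omega_i$ and
$$\|\Delta_{i-1}\|_*\le(z^{-2}+\varepsilon)\,\omega_i\le\omega_{i-1}.$$
This closes the induction. ∎

## Appendix C. Proof of Theorem 3

Suppose first that $d\neq s$. If $r>1$, then $\pi_{jJ}\le z^{(r-1)j/4}$. If $r<1$, then $\pi_{jJ}\le z^{(1-r)(J-j)/4}$. In both cases a geometric sum gives
$$\sum_{j=0}^J\omega_j\,\pi_{jJ}^{1/2}=\sum_{j=0}^Jz^{(r-1)(J-j)/2}\pi_{jJ}\lesssim\max\{1,z^{(r-1)J/2}\}\lesssim\sqrt n\,\epsilon_n.\tag{12}$$
By (4), $\sup_x\mathbb E[\hat g(x)^2]\lesssim1$. As $\hat g$ and $\hat W$ are independent, Proposition 2(iii) and (12) give $\mathbb E[\hat Y_a^2]\lesssim n\epsilon_n^2$. This bounds the first term in Proposition 1.

For the second term, $\hat mg=\hat g\,\langle\hat W,q\rangle$. Proposition 2(i) therefore yields
$$\int f(\hat m-f^\star)g=\int ff^\star(\hat g-g)+\int f\hat g\,\langle S_J-S,1\rangle-\sum_{i<j}\int f\hat g\,\langle\xi_i,N_{ij}\rangle.$$
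We bound the expected supremum over $f$ of each part.

*First part.* Since $g\in\mathcal H_{s,L}$, we have $|\mathbb E\hat g-g|\lesssim n^{-s/d}\le\epsilon_n$. Lemma 7 bounds the centred term by $Mn^{-1/2}$.

*Second part.* Proposition 2(ii) gives the bound $Mz^{-J}\lesssim\epsilon_n$.

*Third part.* Fix $i<j$, and condition on $\hat g$ and $\hat W_j$. The corresponding term is the centred version of $\sum_{a\in\mathcal D_j}\nu_a(f)$, where
$$\nu_a(dx)=n_j^{-1}\,\hat g(x)\,\hat W_j(C_a,x)\,\xi_i(C_a,x)\,K_{h_{ij}}(x,X_a)\,dx.$$
Apply Cauchy-Schwarz with respect to $|K_{h_{ij}}(x,X_a)|\,dx$, and then integrate over $(C_a,X_a)$. By Proposition 2,
$$n_j^2\,\mathbb E\|\nu_a\|^2\lesssim\iint\mathbb E[\hat g(x)^2]\;\mathbb E[\hat W_j(t,x)^2]\;\xi_i(t,x)^2\,dt\,dx\lesssim\omega_j^2z^{-i}.$$
Lemma 7 and Jensen's inequality bound this term by $M\omega_jz^{-i/2}n_j^{-1/2}$. By (12), the sum over $i<j$ is at most $M\epsilon_n$. This proves the theorem for $d\neq s$.

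For $d=s$, replace every $\pi_{ij}$ by $J$ in the bandwidths and subsample sizes, and put $\omega_j=1$. Let $J$ be the largest integer with $J^2z^{2J}\le c_1n$. We still have $\sum_{i<j}\pi_{ij}^{-1}\le1$, and (11) becomes
$$\|N_{ij}\|_*^2\le Mc_0^{-1}J^2z^{2j}/n\le Mc_0^{-1}c_1z^{-2(J-j)}.$$
Proposition 2 thus holds with the same proof. The sum in (12) is now of order $J^{3/2}$, so the total error is at most $M(z^{-J}+J^{3/2}n^{-1/2})\lesssim n^{-1/2}(\log n)^{3/2}$. ∎

## Appendix D. Proof of Theorem 4

A *box of level $j$* is a set $\Gamma=I\times Q$, where $I$ is a dyadic interval of length $\ell_j$ and $Q$ a dyadic cube of side $h_j$. There are $k_j\le z^{(1+r)j}$ such boxes, and the partitions are nested.

Let $\mathsf P_j$ be the orthogonal projection onto functions that are, on each box, polynomials in $x$ alone of degree less than $s$. Put $G_jF=\mathsf P_j[(1-p/B)F]$. This operator acts box by box and has norm at most $\rho$ on each $L_2(\Gamma)$.

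Let $\bar S_j=\mathbb E\hat S_j$ and $\zeta_j=\hat S_j-\mathbb E[\hat S_j\mid\mathcal D_1,\dots,\mathcal D_{j-1}]$. From (8),
$$\bar S_j-S=G_j(\bar S_{j-1}-S)+(\mathsf P_jS-S),\qquad \hat S_j-\bar S_j=G_j(\hat S_{j-1}-\bar S_{j-1})+\zeta_j.\tag{13}$$

**Bias.** Define $\|F\|_{(j)}=\sum_\Gamma|\Gamma|^{1/2}\|F\|_{L_2(\Gamma)}$, the sum being over boxes of level $j$. By Cauchy-Schwarz, $\|F\|_1\le\|F\|_{(j)}\le\|F\|_{(j-1)}$.

For $I=[t_0,t_1)$, let $O_I(x)=S(t_0,x)-S(t_1,x)$. These functions are nonnegative, belong to $\mathcal H_{s,2L}$ and sum to at most $1$. On $I\times Q$, the function $S$ is within $\sup_QO_I+Mh_j^s$ of a Taylor polynomial of $S(t_0,\cdot)$. By (4),
$$\sup_QO_I\lesssim h_j^{-d}\int_QO_I+h_j^s.$$
Summing over boxes gives $\|\mathsf P_jS-S\|_{(j)}\lesssim\ell_j+h_j^s\lesssim z^{-j}$. As $\rho\le z^{-2}$, the first recursion in (13) implies
$$\|\bar S_J-S\|_1\lesssim z^{-J}.$$
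The same recursion in $L_2$ gives $\|\bar S_j\|_2\lesssim1$.

**Second moments.** Put $V_j=1+\mathbb E\|\hat S_j-\bar S_j\|_2^2$. The residual $\varepsilon_a=1-\delta_a-\hat S_{j-1}(C_a,X_a)$, for $a\in\mathcal D_j$, satisfies $\mathbb E[\varepsilon_a^2]\lesssim V_{j-1}$. The contribution of observation $a$ to (8) is supported on one box of level $j$, and its $L_2$ norm is at most $Mk_j^{1/2}|\varepsilon_a|/n_j$. Since $\zeta_j$ is conditionally centred,
$$V_j\le(1+Mk_j/n_j)\,V_{j-1}.$$
Let $\Lambda=\max\{e,z^{(1+r)J}/n\}$. Then $k_j/n_j\lesssim\Lambda z^{-(J-j)/2}$, and so
$$\max_j\log V_j\le\sum_{i\ge0}\log\big(1+M\Lambda z^{-i/2}\big)\lesssim(\log\Lambda)^2.$$

**Uniform deviations.** By (13), $\hat S_J-\bar S_J=\sum_jG_J\cdots G_{j+1}\zeta_j$. Applying $G_J\cdots G_{j+1}$ to the contribution of $a\in\mathcal D_j$ keeps its support in the same box. The result therefore has $L_1$ norm at most $M\rho^{J-j}|\varepsilon_a|/n_j$. Lemma 7, applied conditionally on the earlier subsamples, gives
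$$\mathbb E\sup_f\Big|\int fg\,\langle\hat S_J-\bar S_J,1\rangle\Big|\lesssim\sum_j\rho^{J-j}\Big(\frac{V_{j-1}}{n_j}\Big)^{1/2}\lesssim\Big(\frac{\max_jV_j}{n}\Big)^{1/2}.$$
Moreover $\mathbb E[\hat Y_a^2]\lesssim V_J$. By Proposition 1, the excess risk is at most
$$M\big(z^{-J}+n^{-1/2}e^{M(\log\Lambda)^2}\big).$$

If $d\le s$, take $z^J\asymp n^{1/2}$, so that $\Lambda\lesssim1$. If $d>s$, take $z^{(1+r)J}\asymp ne^{c'\sqrt{\log n}}$. The first term then has the announced order, with $c=c'/(1+r)$. The second is $O(n^{-1/2+2Mc'^2})$, which is negligible for small $c'$ because $s/(s+d)<1/2$. ∎

## Appendix E. Proofs of Theorem 5 and Corollary 6

### E.1 Reduction to testing

We have $R(0)-R(1)=2\mathbb E[Y]-1$. Suppose two priors on the model, indexed by $\theta=\pm1$, have the following properties.

- Under each, $\theta(\mathbb E[Y]-\frac12)\ge\tau$ with prior probability at least $7/8$.
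- The two resulting laws of the sample are within $1/2$ in total variation.

Any guess of $\theta$ is then wrong with average probability at least $1/4$. Hence, with probability at least $1/8$, a learning rule has excess risk at least $2\tau$, and an estimator of $\mathbb E[Y]$ has error at least $\tau$.

All our laws perturb $S^\circ(t)=\frac34-\frac t2$, $0\le t<1$, which has integral $\frac12$. In all of them $g\equiv1$. Set $\kappa=\min\{1-b,B-1\}/4$, and let $c>0$ be a small constant.

We use the following standard fact. Take rescaled bumps supported inside distinct cubes of side $h$, with uniformly smooth profiles and amplitudes $O(ch^s)$. Their sum has $s$-Hölder norm $O(c)$. For small $c$, adding a constant from $[0,1]$ to this sum gives an element of $\mathcal H_{s,L}$.

For the term $n^{-1/2}$, take $p\equiv1$ and $S=S^\circ+\theta cn^{-1/2}$. The Kullback-Leibler divergence between the two samples is $O(c^2)$, and $\tau=cn^{-1/2}$.

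### E.2 Proof of (i)

**Construction.** Put
$$1/h=\lceil n^{2/(s+d)}\rceil,\qquad1/\ell=\lceil h^{-s/2}\rceil,\qquad\eta=c\ell.$$
Since $d\ge s$, we have $nh^d\le1$. Let $\phi\not\equiv0$ be smooth and compactly supported in $(0,1)^d$, with $|\phi|\le1$ and $\int\phi=0$. Let $\phi_Q$ be its rescaling to a grid cube $Q$ of side $h$.

Set $\psi(t)=\cos(2\pi t/\ell)$ and $\bar p=1+\kappa\psi$. Draw independent uniform signs $\sigma_Q$, and define for $x\in Q$
$$p=\bar p+\eta\,\sigma_Q\phi_Q\psi,\qquad S=S^\circ+\frac\theta{20}\Big(\sigma_Q\phi_Q-\eta\,\phi_Q^2\,\frac{\psi}{\bar p}\Big).$$
We have $b\le p\le B$ and $0<S<1$. The time derivative of $S-S^\circ$ is $O(\eta/\ell)=O(c)$, so $S$ is decreasing. The part of $\int_u^1p\,dt$ that depends on $x$ is a sum of bumps of amplitude at most $\eta\ell\le ch^s$. The law therefore belongs to $\mathcal C_s$.

**Separation.** Since $\psi/\bar p=\psi-\kappa\psi^2/\bar p$, for every choice of signs,
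$$\theta\Big(\mathbb E[Y]-\frac12\Big)=\frac{\eta\kappa}{20}\,\|\phi\|_2^2\int_0^1\frac{\psi^2}{\bar p}\,dt\;\gtrsim\;\eta\;\asymp\;n^{-s/(s+d)}.$$

**Indistinguishability.** Put $v_2=\phi_Q\psi/\bar p$. In the product $Sp$ two terms cancel, leaving
$$q=S^\circ p+\frac{\theta\sigma_Q}{20}\,\phi_Q\,\bar p\,(1-\eta^2v_2^2).$$
Relative to the law defined by $(\bar p,S^\circ)$, an observation in $Q$ thus has likelihood ratio $1+\sigma_Q(\theta v_1+\eta v_2)$, where
$$v_1=\frac{\phi_Q(1-\eta^2v_2^2)}{20}\Big(\frac{1-\delta}{S^\circ}-\frac{\delta}{1-S^\circ}\Big).$$
Here $|v_1|\le1/5$, $|v_2|\le4/3$ and $|\eta v_2|\le1/4$.

Condition on the allocation of observations to cubes, whose law depends neither on $\theta$ nor on the signs. The mixture then factorizes over cubes. After replacing $\sigma$ by $\theta\sigma$, the likelihood ratio of a cube with $N$ observations is
$$\mathcal L_\theta=\frac12\sum_{\sigma=\pm1}\prod_{a=1}^N\big(1+\sigma(v_{1,a}+\theta\eta v_{2,a})\big).$$
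For $N\le1$, we have $\mathcal L_+=\mathcal L_-$. For all $N$,
$$|\mathcal L_+-\mathcal L_-|\le2\eta N(3/2)^N,\qquad\mathcal L_-\ge2^{-N}.$$
The chi-square divergence for this cube, and hence its Kullback-Leibler divergence, is at most $8\eta^2N(N-1)5^N$.

For $N$ binomial with parameters $(n,h^d)$, we have $\mathbb E[N(N-1)5^N]\le25(nh^d)^2e^{4nh^d}$. Summing over the $h^{-d}$ cubes, the divergence between the two mixtures is at most
$$M\eta^2n^2h^d\le Mc^2n^2h^{s+d}\le Mc^2.$$
For small $c$, Pinsker's inequality and Section E.1 conclude. ∎

### E.3 Proof of (ii)

**Construction.** Divide $[0,1]^{1+d}$ into $k=\ell^{-1}h^{-d}$ boxes $\Gamma=I\times Q$, with $|I|=\ell$ and $Q$ of side $h$. Choose the integers $1/\ell$ and $1/h$ so that
$$ch^s/2\le\ell\le ch^s,\qquad ne^{2\sqrt{\log n}}\le k\lesssim ne^{2\sqrt{\log n}}.$$
Then $\ell\asymp k^{-s/(s+d)}$. Put $\eta=c\ell$.

Let $\varphi\not\equiv0$ be smooth and compactly supported in $(0,1)^{1+d}$, with $|\varphi|\le1$ and $\int\varphi(t,x)\,dt=0$ for every $x$. Let $\varphi_\Gamma$ be its rescaling to $\Gamma$.

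Let $J$ be the smallest odd integer with $J\ge\sqrt{\log n}$. Draw independent binomial variables $Z_\Gamma$ with parameters $(J,\frac12)$, and put $U_\Gamma=Z_\Gamma/J$ and $V_\Gamma=(-1)^{Z_\Gamma}$. On $\Gamma$, define
$$p=1+\kappa U_\Gamma\varphi_\Gamma,\qquad S=S^\circ+\theta\eta V_\Gamma\,\frac{\varphi_\Gamma}{p},\qquad\text{so that}\qquad q=S^\circ p+\theta\eta V_\Gamma\varphi_\Gamma.\tag{14}$$

As before, $b\le p\le B$ and $S$ is a survival function. For each $t$, the function $S-S^\circ$ is a sum of bumps of amplitude $O(ch^s)$. The law is thus in $\mathcal Y_s$.

Only the time interval containing $u$ contributes to $F(u,x)=\int_u^1(p-1)\,dt$. Hence $F(u,\cdot)$ is a sum of bumps of amplitude $O(\ell)=O(ch^s)$, and the law is in $\mathcal C_s$. The same argument applies to the last term of $q$. In addition,
$$\int_u^1S^\circ(p-1)\,dt=S^\circ(u)F(u,x)-\frac12\int_u^1F(t,x)\,dt,$$
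so the law is in $\mathcal O_s$.

By the mean value theorem for finite differences, every smooth function $\Psi$ on $[0,1]$ satisfies
$$\mathbb E[V_\Gamma\Psi(U_\Gamma)]=2^{-J}\sum_{i=0}^J(-1)^i\binom Ji\Psi(i/J)=(-2J)^{-J}\,\Psi^{(J)}(u_0)\tag{15}$$
for some $u_0\in[0,1]$.

**Indistinguishability.** Every box has probability $1/k$ under every law. Condition on the allocation of observations to boxes. By (14) and $V_\Gamma^2=1$, the likelihood of $N$ observations in $\Gamma$ has the form
$$P_0(U_\Gamma)+\theta V_\Gamma P_1(U_\Gamma).$$
The polynomials $P_0$ and $P_1$ are free of $\theta$, and $P_1$ has degree at most $N-1$. By (15), the prior mean of this likelihood does not depend on $\theta$ when $N\le J$.

The total variation distance between the mixtures is therefore at most the probability that some box contains more than $J$ observations. This is at most
$$k(n/k)^{J+1}=n(n/k)^J\le1/n.$$

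**Separation.** Let $\Psi(u)=\int\varphi/(1+\kappa u\varphi)$. Then
$$\theta\Big(\mathbb E[Y]-\frac12\Big)=\frac\eta k\sum_\Gamma V_\Gamma\Psi(U_\Gamma).$$
Differentiating gives $\Psi^{(J)}(u)=(-\kappa)^JJ!\int\big(\varphi/(1+\kappa u\varphi)\big)^{J+1}$. Since $J+1$ is even, (15) and Jensen's inequality yield
$$\mathbb E[V_\Gamma\Psi(U_\Gamma)]\ge\Big(\frac\kappa{2e}\Big)^J\Big(\frac{\|\varphi\|_2}{2}\Big)^{J+1}\ge e^{-MJ}.$$
The average over the $k$ boxes has variance at most $4/k$, which is negligible compared with $e^{-2MJ}$. By Chebyshev's inequality, Section E.1 applies with
$$\tau=\tfrac12\eta e^{-MJ}\gtrsim n^{-s/(s+d)}e^{-M'\sqrt{\log n}}$$
for a constant $M'$. ∎

### E.4 Proof of Corollary 6

The table and the case $d<s$ combine Theorems 3, 4 and 5. For the last statement, apply Theorem 3 if $\gamma=\beta$ and Theorem 4 if $\gamma=\alpha$. For the matching lower bound, use the laws of Sections E.1 and E.3 with $s=\gamma$. Their perturbations have Hölder norm $O(c)$ at both orders $\alpha$ and $\beta$. They therefore belong to $\mathcal Y_\alpha\cap\mathcal C_\beta$ for small $c$. ∎
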